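# Sample Efficiency Characterizes the Log Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The log loss is the only proper loss that is local, but locality is a computational requirement rather than a statistical one. We show that statistical efficiency alone determines the log loss up to constant factors. Call a loss $K$-efficient if it prefers the target $p$ to any other candidate $q$, with probability $3/4$, once it has $K/h^2(p,q)$ samples, where $h$ is the Hellinger distance. On a countably infinite domain, the excess loss of every $K$-efficient loss is within a factor $O(K^2)$ of a fixed multiple of the KL divergence. In particular, after normalization it charges $\Theta(\ln(1/q_x))$ for outcome $x$. No locality, separability, symmetry or differentiability is assumed. The converse holds, and the factor $K^2$ is optimal. On $N$ outcomes we prove a quantitative version, in which deviations from KL are governed by an exponent of order $K/\ln N$, and this order is also optimal. Finally, we characterize all losses that are sample proper, in the sense of Haghtalab, Musco and Waggoner, with a sample size $m(\epsilon)\ln(1/\delta)$ that does not depend on the domain.

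## 1 Introduction

A model $q$ of a distribution over a large domain is usually judged by averaging a loss $\ell(q,x)$ over samples $x$ from the target $p$. Every strictly concave function on the simplex generates a strictly proper loss [7, 13], so there are many losses to choose from. Nevertheless, the one used is almost always the log loss $\ln(1/q_x)$.

Haghtalab, Musco and Waggoner [8] set out to explain this, and to characterize the losses suited to large domains. Their central finite-sample criterion is *sample properness*: on a few samples, the target should beat an incorrect candidate with high probability. They found sufficient conditions for it among *local* losses, which depend on $q$ only through $q_x$, when the candidates are calibrated. We give necessary and sufficient conditions among all losses, with no restriction on the candidates.

**Motivating example.** Let $u$ be uniform on $N$ outcomes, and take the proper loss whose expected value at the truth is $-\mathrm{KL}(p,u)^2$. This loss is far from the log loss, since between distributions near $u$ its excess loss is of fourth order rather than second. Yet on every pair of distributions it needs only $O(\ln N)$ times as many samples as the best possible test (Theorem 3).

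The reason is that comparing two losses on a sample is insensitive to their scale. A loss can therefore be nearly flat in one part of the simplex and steep in another, and be efficient in both. This suggests that efficient losses form a large and unstructured family. We show that the freedom to vary the scale disappears as the domain grows.

**Loss function properties.** We consider two ways to ask that a loss need few samples.

- A *uniformly sample proper* family of losses has a sample size that depends on $\|p-q\|_1$ but not on $N$. This is the criterion of [8] with the dependence on the domain removed.
- An *efficient* loss needs, on each pair $(p,q)$, only a constant times as many samples as the best test for that pair.

The log loss has both properties. Write $D(p,q)$ for the expected loss of $q$ minus that of $p$ when the target is $p$.

**Main results (Informal summary).**

1. *On an infinite domain, a loss is efficient if and only if $D$ is bounded above and below by positive multiples of $\mathrm{KL}$.*
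2. *On $N$ outcomes the same comparison holds up to an explicit correction, which vanishes as $N\to\infty$.*
3. *A family of losses is uniformly sample proper if and only if, after rescaling, $D$ is bounded away from zero on distant pairs and is small whenever $\mathrm{KL}$ is small.*

| Domain | Variation of $D/\mathrm{KL}$ for any $K$-efficient loss | Attained by some $O(K)$-efficient loss |
|---|---|---|
| Infinite | $O(K^2)$ | $K^2$ |
| $N$ outcomes, at scale $\epsilon$ | $O(K^2)\,(K/\epsilon)^{O(K/\ln N)}$ | $\max\{K^2,\ (1/\epsilon)^{K/\ln N}\}$, for $K\le \ln N$ |

*Table 1: How far an efficient loss can be from the log loss. The second upper bound assumes $N\ge (K/\epsilon)^{C}$ for an absolute constant $C$.*

The main difficulty is to compare the curvature of a loss at distant points of the simplex. We do this by adding a small Zipf tail to each distribution. A Zipf distribution is within $O(1/\ln N)$ of an average of its own distant rearrangements. As a result, the average *second* derivative of any function along the tail equals its average *first* derivative in a very short direction (Lemma 4). Differentiating this identity bounds the rate of change of the curvature by $O(K/\ln N)$ times the curvature itself.

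### 1.1 Related work

The closest work is [8]. It defines sample properness, records that the log loss has this property with $O(\epsilon^{-2}\ln(1/\delta))$ samples, and proves polylogarithmic bounds for other local losses under calibration. It does not give necessary conditions for general losses.

Earlier characterizations of the log loss start from an exact structural axiom, such as locality [2], a data processing inequality [10], or sufficiency [9]. Our hypothesis is a performance guarantee, and it need only hold up to a constant.

One-sided comparisons with KL are also known. Van Erven, Reid and Williamson [15] show that mixability amounts to an upper bound on curvature relative to the log loss. Painsky and Wornell [12] prove $D\le C\cdot\mathrm{KL}$ for smooth convex binary proper losses and for a class of separable divergences. We derive both directions from sample complexity. Dawid, Musio and Ventura [6] develop the asymptotic theory of minimum-score estimators in parametric models. Aiyer, Mansour, Moran and Shao [1] ask which distances between a model and a target can be evaluated from samples, whereas we ask which losses can identify the target.

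Two ideas in the proofs have antecedents elsewhere. Convex functions whose Hessians have bounded condition number were studied in Euclidean space by Kovalev and Maldonado [11]. There no rigidity holds, as powers of the norm show, and our motivating example imitates those powers. The Zipf tail is modeled on the embezzling states of van Dam and Hayden [14]. Brandão et al. [3] show, in thermodynamics, that embezzling errors of order $1/\ln N$ single out the standard free energy.

## 2 Preliminaries

The domain $\mathcal X$ is finite or countably infinite and has at least two points. We write $\Delta_{\mathcal X}$ for the finitely supported distributions on $\mathcal X$, $\delta^x$ for a point mass, and $u$ for the uniform distribution when $|\mathcal X|=N$. Products and inequalities between vectors are coordinatewise. The letter $C$ denotes an absolute constant that may change between occurrences.

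A *loss* is a function $\ell:\Delta_{\mathcal X}\times\mathcal X\to\mathbb R\cup\{+\infty\}$ that is finite when $q_x>0$. With the convention $0\cdot\infty=0$, set
$$\ell(q;p)=\sum_x p_x\,\ell(q,x),\qquad D(p,q)=\ell(q;p)-\ell(p;p).$$
The loss is *proper* if $D\ge0$, and *strictly proper* if $D(p,q)>0$ for $p\neq q$.

Our only regularity convention is that $p\mapsto\ell(p;p)$ is continuous on $\Delta_S$ for each finite $S\subseteq\mathcal X$. This holds for the log loss. It is automatic for real-valued proper losses, because an infimum of linear functions is upper semicontinuous and a finite concave function on a polytope is lower semicontinuous.

We use the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$, the divergence $\chi^2(p,q)=\sum_x(p_x-q_x)^2/q_x$, and the standard inequalities
$$h^2\le\mathrm{KL}\le\chi^2,\qquad \|p-q\|_1^2\le 2\,\mathrm{KL}(p,q).$$

**The potential of a proper loss.** For a nonzero vector $P\ge0$, write $|P|=\sum_xP_x$, $\bar P=P/|P|$ and $\ell_P=\ell(\bar P,\cdot)$. Define
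$$F(P)=-\langle P,\ell_P\rangle,\qquad D(P,Q)=\langle P,\ell_Q-\ell_P\rangle,$$
and $F(0)=0$. If $\ell$ is proper, then $F(P)=\max_Q\,(-\langle P,\ell_Q\rangle)$. So $F$ is convex and homogeneous of degree one, and $-\ell_P$ is a subgradient at $P$.

**The Fisher form.** For $P>0$ on a finite domain, let
$$I_P(v)=\min_{c\in\mathbb R}\sum_x\frac{(v_x-cP_x)^2}{P_x}=\sum_x\frac{v_x^2}{P_x}-\frac{(\sum_xv_x)^2}{|P|}.$$
This is the Hessian of the potential of the log loss. It is unchanged when a multiple of $P$ is added to $v$. If $v$ sums to zero and is supported in $B$, then Cauchy–Schwarz gives $I_P(v)\ge\|v\|_1^2/P(B)$.

Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$. We use two standard large deviation bounds.

**Fact 1.**

(i) *If $E\subseteq\Delta_{\operatorname{supp}p}$ is closed and convex, then $\Pr[\hat p\in E]\le\exp(-m\inf_{r\in E}\mathrm{KL}(r,p))$* [5].

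(ii) *If $r$ is a possible value of $\hat p$, then $\Pr[\hat p=r]\ge(m+1)^{-|\operatorname{supp}p|}e^{-m\,\mathrm{KL}(r,p)}$* [4, Section 11.1].

## 3 Two Desirable Properties of Loss Functions

Both properties concern the probability that the target fails to beat a candidate:
$$\mathrm{err}_m(p,q)=\Pr\big[\ell(q;\hat p)\le\ell(p;\hat p)\big].$$
Each property implies strict properness. Indeed, if $D(p,q)\le0$, then $\liminf_m\mathrm{err}_m(p,q)\ge1/2$. This follows from the central limit theorem, or trivially if $\ell_q-\ell_p$ is constant on the support of $p$.

### 3.1 Efficiency

Any test between nearby distributions $p$ and $q$ needs $\Omega(1/h^2(p,q))$ samples. We ask that the loss come within a factor $K$ of this.

**Definition 1 (Efficiency).** For $K\ge1$, a loss is *$K$-efficient* if $\mathrm{err}_m(p,q)\le1/4$ for all $p\ne q$ and all $m\ge K/h^2(p,q)$.

**Example 1.** For the log loss, Markov's inequality applied to the square root of the likelihood ratio gives $\mathrm{err}_m(p,q)\le(1-h^2(p,q)/2)^m$. So the log loss is $3$-efficient.

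The next definition measures the distance from the log loss at a given scale.

**Definition 2 (Distortion).** Let $0<\epsilon\le1/4$. A pair $(p,q)$ is *$\epsilon$-regular* if $\|p-q\|_1\ge\epsilon$ and $\epsilon p\le q\le p/\epsilon$. The *distortion* $\kappa_\epsilon(\ell)$ of a strictly proper loss is the supremum of $D(p,q)/\mathrm{KL}(p,q)$ over such pairs, divided by the infimum.

### 3.2 Uniform sample properness

**Definition 3 (Uniform Sample Properness).** A family of losses, each on its own domain, is *uniformly sample proper* if there is a function $\rho:(0,2]\to(0,1]$ such that
$$\mathrm{err}_m(p,q)\le e^{-\rho(\epsilon)m}$$
for every loss in the family, every $m$, and all $p,q$ with $\|p-q\|_1\ge\epsilon$.

In the notation of [8], this says that $m(\epsilon,\delta,N)=\lceil\ln(1/\delta)/\rho(\epsilon)\rceil$ samples suffice.

**Example 2.** We do not restrict to calibrated candidates, because without locality that restriction makes the problem trivial. Recall that $q$ is calibrated for $p$ if the two give equal mass to each level set of $q$. The loss $\ell(q,x)=\sum_yq_y\ln(1/q_y)$ ignores the data. Yet for every calibrated $q$ and every sample it satisfies $\ell(q;\hat p)-\ell(p;\hat p)=\mathrm{KL}(p,q)$.

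## 4 Main Results

**Theorem 1 (Efficiency characterizes the log loss).** *Let $\mathcal X$ be countably infinite and let $\ell$ be $K$-efficient. There is $\lambda>0$ such that for all $p,q\in\Delta_{\mathcal X}$,*
$$\lambda\,\mathrm{KL}(p,q)\le D(p,q)\le CK^2\lambda\,\mathrm{KL}(p,q).$$
*In particular, for all $q$ and $x$,*
$$\lambda\ln\frac1{q_x}\le\ell(q,x)-\ell(\delta^x,x)\le CK^2\lambda\ln\frac1{q_x}.\tag{1}$$
*Conversely, on any domain, a loss with $\lambda\,\mathrm{KL}\le D\le\kappa\lambda\,\mathrm{KL}$ for some $\lambda>0$ satisfies $\mathrm{err}_m(p,q)\le e^{-mh^2(p,q)/(4\kappa)}$, and so is $6\kappa$-efficient.*

**Theorem 2 (Finite domains).** *If $\ell$ is $K$-efficient on a domain of size $N\ge(K/\epsilon)^C$, then*
$$\kappa_\epsilon(\ell)\le CK^2\,(K/\epsilon)^{CK/\ln N}.$$

**Theorem 3 (Tightness).** *For each $K\geq 1$ and each domain, there is an $O(K)$-efficient loss with $\kappa_\epsilon(\ell)=K^2$ for all $\epsilon$. For each $N\ge6$ and $\alpha\in(0,1]$, there is an $O(1+\alpha\ln N)$-efficient loss on $N$ outcomes with $\kappa_\epsilon(\ell)\ge\epsilon^{-\alpha}$ for all $\epsilon$.*

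**Theorem 4 (Uniform sample properness).** *A family of losses is uniformly sample proper if and only if its members can be multiplied by positive constants so that*

(a) $\inf\{D(p,q):\|p-q\|_1\ge\epsilon\}>0$ *for every $\epsilon>0$, and*

(b) $\sup\{D(p,q):\mathrm{KL}(p,q)\le t\}\to0$ *as $t\to0$.*

*The infimum and supremum range over the whole family.*

We prove Theorems 1 and 2 in this section. Theorem 3 is proved in Appendix A and Theorem 4 in Appendix B.

### 4.1 Efficiency and Curvature

We first give a sufficient condition for efficiency. It contains the converse in Theorem 1, since there $D(r,q)\le D(r,p)$ implies $\mathrm{KL}(r,q)\le\kappa\,\mathrm{KL}(r,p)$.

**Lemma 1.** *Let $\kappa\ge1$. Suppose that $D(r,q)\le D(r,p)$ implies $h^2(r,q)\le\kappa\,\mathrm{KL}(r,p)$ for all $p,q,r$. Then $\mathrm{err}_m(p,q)\le e^{-mh^2(p,q)/(4\kappa)}$, and $\ell$ is $6\kappa$-efficient.*

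*Proof.* The set $E=\{r\in\Delta_{\operatorname{supp}p}:\ell(q;r)\le\ell(p;r)\}$ is closed and convex. For $r\in E$,
$$h(p,q)\le h(r,p)+h(r,q)\le2\sqrt{\kappa\,\mathrm{KL}(r,p)}.$$
Apply Fact 1(i), and note that $e^{-6/4}<1/4$. ∎

In the other direction, efficiency makes the advantage of $p$ over $q$ survive a small change of target.

**Lemma 2.** *Let $\ell$ be $K$-efficient. Let $p\neq q$ and $r$ all have support $S$, and let $\gamma=\min_{x\in S}p_x$. If $h(p,q)\le\sqrt\gamma/20$ and $\chi^2(r,p)\le h^2(p,q)/(8K)$, then $\ell(p;r)\le\ell(q;r)$.*

*Proof.* Write $h=h(p,q)$. Under $p$, the function $g=\ell_q-\ell_p$ has mean $D=D(p,q)>0$ and some standard deviation $\sigma$. The claim is immediate if $\sigma=0$.

Otherwise take $m=\lceil K/h^2\rceil$, so that $400/\gamma\le m\le2K/h^2$. We have $|g-D|\le\sigma/\sqrt\gamma$ on $S$, so $\mathbb E|g-D|^3\le\sigma^3/\sqrt\gamma$. The Berry–Esseen theorem then gives
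$$\tfrac14\ge\mathrm{err}_m(p,q)\ge\Phi(-\sqrt m\,D/\sigma)-(m\gamma)^{-1/2}\ge\Phi(-\sqrt m\,D/\sigma)-\tfrac1{20},$$
where $\Phi$ is the standard normal distribution function. Since $\Phi(-1/2)>0.3$, we get $D\ge\sigma/(2\sqrt m)\ge\sigma h/\sqrt{8K}$. By Cauchy–Schwarz, $\langle r,g\rangle\ge D-\sigma\sqrt{\chi^2(r,p)}\ge0$. ∎

For a smooth loss, Lemma 2 says that the Hessian of $F$ is roughly proportional to the Fisher form at each point. It gives no control over how the constant of proportionality varies between points.

**Definition 4.** A function $F:[0,\infty)^N\to\mathbb R$ is *$K$-conformal* if it is continuous, convex, homogeneous of degree one and $C^2$ on $(0,\infty)^N$, and for all $P>0$ and all $v$,
$$\mu(P)\,I_P(v)\le\nabla^2F(P)[v,v]\le K\mu(P)\,I_P(v).$$
Here $\mu(P)\ge0$ is the least eigenvalue of $\nabla^2F(P)$ relative to $I_P$ on $\mathbb R^N/\mathbb RP$. It is continuous, and $\mu(tP)=\mu(P)$ for $t>0$.

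**Lemma 3.** *Let $\ell$ be $K$-efficient on $N\ge3$ outcomes, with potential $F$.*

(i) *$F$ is a pointwise limit of $64K$-conformal functions.*

(ii) *If $v$ sums to zero and is supported in $\operatorname{supp}p$, then $s\mapsto F(p+sv)$ is differentiable at $0$.*

*Proof.* (i) Let $Z$ be a random vector with a smooth density supported in $[1,1+\zeta]^N$, where $0<\zeta\le1$, and put $F_\zeta(P)=\mathbb EF(ZP)$. This function is continuous, convex and homogeneous, and it tends to $F$ as $\zeta\to0$. It is smooth for $P>0$, because in logarithmic coordinates it is a convolution. Since $\nabla F=-\ell$ almost everywhere, $\nabla F_\zeta(P)=-\mathbb E[Z\ell_{ZP}]$.

Fix $P>0$ and vectors $v,w$ with $I_P(w)<I_P(v)/(64K)$. Let $p,q,r$ be the normalizations of $ZP$, $Z(P+\tau v)$ and $Z(P+\tau w)$. As $\tau\to0$, uniformly in $Z$,
$$h^2(p,q)=\frac{\tau^2I_{ZP}(Zv)}{4|ZP|}+o(\tau^2),\qquad\chi^2(r,p)=\frac{\tau^2I_{ZP}(Zw)}{|ZP|}+o(\tau^2).$$
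The variational formula for $I$ gives $I_P(v)\le I_{ZP}(Zv)\le2I_P(v)$, and likewise for $w$. So Lemma 2 applies for all small $\tau$. Multiplying its conclusion by $|Z(P+\tau w)|$ and averaging over $Z$ gives
$$\big\langle P+\tau w,\ \nabla F_\zeta(P)-\nabla F_\zeta(P+\tau v)\big\rangle\ge0.$$

Let $A=\nabla^2F_\zeta(P)$. By Euler's identity $\langle Q,\nabla F_\zeta(Q)\rangle=F_\zeta(Q)$, the left side equals $\tau^2(\frac12A[v,v]-A[w,v])+o(\tau^2)$. Hence $A[w,v]\le\frac12A[v,v]$.

Now let $e_1,e_2$ be $I_P$-orthonormal eigenvectors for the least and greatest eigenvalues $\mu_1,\mu_2$ of $A$. Take $w=be_2$ and $v=e_1+be_2$, with $b^2=1/(64K)$. The inequality becomes $b^2\mu_2\le\frac12(\mu_1+b^2\mu_2)$, that is, $\mu_2\le64K\mu_1$.

(ii) We may assume $v\ne0$. The function $d(s)=-\langle v,\ell_{p+sv}\rangle$ is a nondecreasing selection of subgradients near $0$. For small $s>0$, Lemma 2 with $q=p+sv$ and $r=p+bsv$ gives
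$$bs\,\big(d(s)-d(0)\big)\le D(p,p+sv)=\int_0^s\big(d(s)-d(t)\big)\,dt.$$
The right side is $o(s)$, because $d$ has a right limit at $0$. So that limit is $d(0)$. Replacing $v$ by $-v$ gives the same for the left limit. ∎

### 4.2 An Identity for Zipf Distributions

The next lemma turns a second derivative in a direction of constant length into a first derivative in a direction of length $O(1/\ln n)$. It holds for every smooth function, and it is the source of the factor $1/\ln N$ in Theorem 2.

**Lemma 4.** *Let $B$ be a set of size $n\ge C$. There are random vectors $Y,V,W\in\mathbb R^B$ such that $Y$ is a distribution, $V$ and $W$ sum to zero and vanish outside $\operatorname{supp}Y$, and always*
$$\|V\|_1\ge\frac1{10},\qquad\sum_x\frac{V_x^2}{Y_x}\le12,\qquad\sum_x\frac{W_x^2}{Y_x}\le\frac C{\ln^2n}.$$
*Moreover, every function $f$ that is $C^2$ near $\Delta_B$ satisfies*
$$\mathbb E\,\nabla^2f(Y)[V,V]=\mathbb E\,\langle\nabla f(Y),W\rangle.\tag{2}$$

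*Proof.* Let $L$ be the largest integer with $6\cdot2^L\le n$. Choose disjoint sets $B_0,\dots,B_L\subseteq B$ with $|B_j|=3\cdot2^{L-j}$. Put
$$a_j=\big(10+\min(j,L-j)\big)^2,\qquad a=\sum_ja_j=\Theta(L^3).$$
Let $z$ spread mass $a_j/a$ uniformly over $B_j$. This is a Zipf distribution tapered at both ends. Adjacent weights satisfy
$$|a_{j\pm1}/a_j-1|\le2.1/\sqrt{a_j}\le0.21.$$

*Three rearrangements.* Split each $B_j$ into equal parts $B_{j,1},B_{j,2},B_{j,3}$. For $i\in\{1,2,3\}$, form $z^i$ from $z$ by exchanging the entries on $B_{j,i}$ with those on $B_{j+1}\setminus B_{j+1,i}$, for every $j<L$. The two sets in each exchange have the same size, and all the sets involved are disjoint.

An exchanged entry in $B_j$ is multiplied by $2a_{j+1}/a_j$ or by $a_{j-1}/(2a_j)$. Hence $z/3\le z^i\le5z/2$, and each exchanged entry changes by at least a third of its value. At least a third of each $B_j$ is exchanged, so $\|z^i-z\|_1\ge1/9$.

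*Their average is close to $z$.* Let $e=\frac13(z^1+z^2+z^3)-z$. For $x\in B_j$ with $0<j<L$,
$$\frac{e_x}{z_x}=\frac23\Big(\frac{a_{j+1}}{a_j}-1\Big)+\frac13\Big(\frac{a_{j-1}}{a_j}-1\Big).$$
On $B_0$ this ratio is $\frac13(2.42-1)$, and on $B_L$ it is $\frac23(0.605-1)$. In every case $|e_x|/z_x\le5/\sqrt{a_j}\le1/2$. Therefore
$$\|e\|_1^2\le\sum_x\frac{e_x^2}{z_x}\le\frac{25(L+1)}a\le\frac C{L^2}.$$

*A nearly straight path.* For $t\in[0,1]$, let
$$y_i(t)=(1-t)z+tz^i-t(1-t)e.$$
Then $y_i(t)=(1-t)(z-te)+tz^i\ge z/3$. The velocity $\dot y_i(t)=z^i-z-(1-2t)e$ lies between $-2z$ and $2z$. Its $\ell_1$ norm is at least $1/9-C/L\ge1/10$. The acceleration is $2e$.

Independently, draw $i$ uniformly, draw $T\in[0,1]$ with density $2(1-t)$, and draw a uniformly random permutation $\Pi$ of the coordinates. Set
$$Y=\Pi y_i(T),\qquad V=\Pi\dot y_i(T),\qquad W=-2\Pi e.$$
The three bounds follow from the estimates above. Taylor's formula along the path gives
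$$\mathbb Ef(\Pi z^i)-\mathbb Ef(\Pi z)=\mathbb E\langle\nabla f(\Pi z),\Pi\dot y_i(0)\rangle+\tfrac12\,\mathbb E\big[\nabla^2f(Y)[V,V]-\langle\nabla f(Y),W\rangle\big].$$
The left side is zero because $z^i$ is a rearrangement of $z$. The first term on the right is zero because $\dot y_i(0)=z^i-z-e$ averages to zero over $i$. This proves (2). ∎

### 4.3 Rigidity

For a convex function $F$ and an $\epsilon$-regular pair $(p,q)$, let $\varphi(s)=F(p+s(q-p))$, and let $\varphi'$ denote the right derivative. Define
$$D_F(p,q)=\varphi(0)-\varphi(1)+\varphi'(1)=\int_0^1\big(\varphi'(1)-\varphi'(s)\big)\,ds.$$

**Proposition 1.** *Let $F$ be $K$-conformal and let $N\ge(K/\epsilon)^C$. Any two $\epsilon$-regular pairs $(p,q)$ and $(p',q')$ satisfy*
$$\frac{D_F(p,q)}{\mathrm{KL}(p,q)}\le CK^2(K/\epsilon)^{CK/\ln N}\,\frac{D_F(p',q')}{\mathrm{KL}(p',q')}.$$

*Proof.* Set
$$\theta=\frac{\epsilon^3}{32},\qquad\eta=\frac{\epsilon^2\theta^2}{8K},\qquad M=\frac2\eta\le(K/\epsilon)^{15}.$$
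Let $B$ consist of the $\lfloor\sqrt N\rfloor$ outcomes on which $p+q+p'+q'$ is smallest. This vector gives $B$ mass at most $4/\sqrt N\le1/M$. Take $Y,V,W$ from Lemma 4 on $B$, extended by zero.

*Step 1: with a Zipf tail attached, the curvature is nearly constant.* Let $r$ be any distribution with $r(B)\le1/M$. For $0\le t\le M$, put $P=tr+u+Y$, which is strictly positive. By (2),
$$g(t):=\mathbb E\,\nabla^2F(P)[V,V]=\mathbb E\,\langle\nabla F(P),W\rangle.$$
Since $P(B)\le3$ and $P\ge Y$, we have $1/300\le I_P(V)\le12$. The first expression for $g$ therefore gives
$$\tfrac1{300}\,\mathbb E\mu(P)\le g(t)\le12K\,\mathbb E\mu(P).\tag{3}$$

We now differentiate the second expression. Since $P\ge Y$, we have $I_P(W)\le C/\ln^2N$. Since $P\ge tr$, we have $I_P(r)\le1/t$. Also $t^2I_P(r)=I_P(u+Y)\le2$, because $tr=P-(u+Y)$. By Cauchy–Schwarz and (3),
$$|g'(t)|=\big|\mathbb E\,\nabla^2F(P)[r,W]\big|\le K\,\mathbb E\Big[\mu(P)\sqrt{I_P(r)I_P(W)}\Big]\le\frac{CK}{\ln N}\min\big(t^{-1/2},t^{-1}\big)\,g(t).$$
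Grönwall's inequality gives $g(0)/R\le g(M)\le R\,g(0)$, with $R=M^{CK/\ln N}$. The number $g_0=g(0)$ does not depend on $r$.

Let $\nu=(u+Y)/2$, so that $P=M(r+\eta\nu)$ when $t=M$. By (3),
$$\frac{g_0}{12KR}\le\mathbb E\,\mu(r+\eta\nu)\le300R\,g_0.\tag{4}$$

*Step 2: comparison with the log loss along a segment.* Let $v=q-p$ and $p_s=p+sv$, for $s\in[-\epsilon/2,1+\epsilon/2]$. Regularity gives $|v_x|\le\min(p_x,q_x)/\epsilon$, and hence
$$\epsilon|v_x|/2\le p_{s,x}\le p_x+q_x.$$
In particular, (4) applies to $r=p_s$. Let $J(s)=\sum_{x:v_x\ne0}v_x^2/p_{s,x}$. Then
$$\epsilon^2\le J(s)\le\frac4\epsilon,\qquad\mathrm{KL}(p,q)=\int_0^1\!\!\int_s^1J(t)\,dt\,ds\ge\frac{\epsilon^2}2.\tag{5}$$
From $1/(a+b)\ge1/a-b/a^2$ we get
$$J(s)\ge I_{p_s+\eta\nu}(v)\ge J(s)-4\eta/\epsilon^2\ge J(s)/2.$$
By (4), the function $\psi(s)=\mathbb EF(p_s+\eta\nu)$ therefore satisfies
$$\beta_-J\le\psi''\le\beta_+J,\qquad\text{where }\ \beta_-=\frac{g_0}{24KR},\quad\beta_+=300KR\,g_0.\tag{6}$$

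*Step 3: removing the tail.* Fix $\nu$, and let $f(s,\sigma)=F(p_s+\sigma\nu)$ for $0<\sigma\le\eta$. Writing $\mu=\mu(p_s+\sigma\nu)$, we have $f_{ss}\ge\mu\epsilon^2/2$ and $f_{\sigma\sigma}\le K\mu/\sigma$. By convexity,
$$|f_{s\sigma}|\le\sqrt{f_{ss}f_{\sigma\sigma}}\le\omega'(\sigma)f_{ss},\qquad\text{where }\ \omega(\sigma)=\frac{\sqrt{8K\sigma}}\epsilon.$$
Thus $f_s(s+\omega(\sigma),\sigma)$ is nondecreasing in $\sigma$, and $f_s(s-\omega(\sigma),\sigma)$ is nonincreasing. Moreover $\omega(\eta)=\theta$, and $f_s$ is nondecreasing in $s$. It follows that for $s\in[-\theta,1+\theta]$,
$$f_s(s-\theta,\eta)\le f_s(s,\sigma)\le f_s(s+\theta,\eta).$$
Integrate over $[s,s+\tau]$, let $\sigma\to0$, divide by $\tau$, and let $\tau\downarrow0$. Averaging over $\nu$ then gives
$$\psi'(s-\theta)\le\varphi'(s)\le\psi'(s+\theta)\qquad(0\le s\le1).$$

Two intervals of length $\theta$ contribute at most $8\theta/\epsilon=\epsilon^2/4$ to an integral of $J$. So (6) yields
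$$\beta_-\Big(\int_s^1J-\frac{\epsilon^2}4\Big)\le\varphi'(1)-\varphi'(s)\le\beta_+\Big(\int_s^1J+\frac{\epsilon^2}4\Big).$$
When $s>1-2\theta$, the lower bound holds because its left side is nonpositive. Integrating over $s$ and using (5), we obtain
$$\tfrac12\beta_-\,\mathrm{KL}(p,q)\le D_F(p,q)\le\tfrac32\beta_+\,\mathrm{KL}(p,q).$$
The same bounds, with the same $\beta_\pm$, hold for $(p',q')$. Since $\beta_+=7200K^2R^2\beta_-$, the proposition follows. ∎

*Proof of Theorem 2.* Apply Proposition 1, with $64K$ in place of $K$, to the functions $F_\zeta$ of Lemma 3(i). For a regular pair, Lemma 3(ii) shows that $s\mapsto F(p+s(q-p))$ is differentiable at $s=1$, so $D_F(p,q)=D(p,q)$. When convex functions converge pointwise on an open interval, their one-sided derivatives converge wherever the limit is differentiable. Hence $D_{F_\zeta}(p,q)\to D(p,q)$, and the inequality passes to the limit. ∎

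*Proof of Theorem 1.* Take two pairs of distinct distributions, where the members of each pair have equal support. Both pairs are $\epsilon$-regular for some $\epsilon$. Restrict $\ell$ to $N$ outcomes that include both supports, apply Theorem 2, and let $N\to\infty$. The two values of $D/\mathrm{KL}$ differ by a factor of at most $CK^2$. So their infimum $\lambda$ over all such pairs is positive, and the claimed bounds hold whenever $\operatorname{supp}p=\operatorname{supp}q$.

If $\operatorname{supp}p\subseteq\operatorname{supp}q$, apply this to $((1-s)p+sq,\,q)$ and let $s\to0$. The case $p=\delta^x$ gives (1) whenever $q_x>0$.

It remains to show that $\ell(q,x)=\infty$ when $q_x=0$. Let $q^s=(1-s)q+s\delta^x$. Properness gives $\ell(q^s;q^s)\le\ell(q;q^s)$ and $\ell(q^s;q)\ge\ell(q;q)$. Together these imply
$$\ell(q,x)\ge\ell(q^s,x)\ge\ell(\delta^x,x)+\lambda\ln(1/s).$$
Letting $s\to0$ proves the claim. Thus $D$ and $\mathrm{KL}$ are both infinite on all remaining pairs. The converse follows from Lemma 1. ∎

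### 4.4 Application of the Main Results to Loss Functions

- **Changing the tail costs efficiency.** The losses proposed in [8] grow like $\ln\ln(1/q_x)$ or like powers of $\ln(1/q_x)$. By (1), an efficient loss on an infinite domain must grow at exactly the logarithmic order, whatever non-local terms it contains.

- **Efficient loss minimization approximates maximum likelihood.** Let $\ell$ be $K$-efficient on an infinite domain, and let $q^*$ minimize $\ell(q;p)$ over an arbitrary model class $\mathcal Q$. Theorem 1 gives $\mathrm{KL}(p,q^*)\le CK^2\inf_{q\in\mathcal Q}\mathrm{KL}(p,q)$.

- **Asymptotic efficiency is enough.** Suppose a proper loss on an infinite domain is smooth, and $A=\nabla^2F$ is positive definite along each open face of the simplex. In the family $p+tv$, the minimum-loss estimator has asymptotic efficiency $A[v,v]^2/(I_p(v)\operatorname{Var}_p(Av))$ [6]. In the notation of Lemma 3, the direction $v=\sqrt{\mu_2}\,e_1+\sqrt{\mu_1}\,e_2$ has efficiency $4\mu_1\mu_2/(\mu_1+\mu_2)^2$. If the efficiency is always at least $1/K$, then $F$ is $4K$-conformal on every finite subdomain. Proposition 1 then gives the conclusion of Theorem 1.

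- **Smoothing preserves uniform sample properness.** Let $\tilde q=(q+u)/2$ and $\ell(q,x)=\frac12\ln(1/\tilde q_x)+\frac1{2N}\sum_y\ln(1/\tilde q_y)$. Then $D(p,q)=\mathrm{KL}(\tilde p,\tilde q)$, which lies between $\|p-q\|_1^2/8$ and $\mathrm{KL}(p,q)/2$. So this family satisfies (a) and (b) of Theorem 4.

- **Strong properness does not suffice.** The inverse root loss of [8] is strongly proper, with $D(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2/\sqrt{q_x}$. Pairs on two outcomes force any rescaling that satisfies (a) to be bounded below. Then $D(p,u)=\sqrt N\,h^2(p,u)$ violates (b), so this loss is not uniformly sample proper.

## 5 Discussion

On an unbounded domain, a loss that is within a constant factor of the optimal sample complexity is within a constant factor of the log loss. Approximate locality, logarithmic growth, and an infinite penalty for omitted outcomes all follow from this one requirement. A different loss must give something up. It can accept a sample overhead that grows with the domain, settle for worst-case guarantees as in Theorem 4, or restrict the candidates as in [8].

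Several questions remain open. Theorem 3 shows that the factor $K^2$ and the exponent of $1/\epsilon$ in Theorem 2 are each necessary, but it does not settle their joint behavior when $K$ is close to $\ln N$. Theorem 4 is qualitative, and its proof gives poor dependence on $\rho$. It would also be useful to know which restrictions on the candidates, other than calibration, allow efficient losses that are far from the log loss.

## A Proof of Theorem 3

### A.1 The factor $K^2$

Fix an outcome, called $0$. Let $w(s)$ equal $1/K$ on $[0,\frac13)$, equal $1$ on $[\frac13,\frac23]$, and equal $K$ on $(\frac23,1]$. Define
$$\ell(q,0)=\int_{q_0}^1\frac{w(s)}s\,ds,\qquad\ell(q,x)=\int_0^{q_0}\frac{w(s)}{1-s}\,ds+\ln\frac{1-q_0}{q_x}\quad(x\ne0),$$
with $\ell(q,x)=\infty$ if $q_x=0$. Write $r^\circ,q^\circ$ for the distributions conditioned on $x\ne0$. Then
$$D(r,q)=\int_{r_0}^{q_0}\frac{w(s)(s-r_0)}{s(1-s)}\,ds+(1-r_0)\,\mathrm{KL}(r^\circ,q^\circ).$$
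For $w\equiv1$ this is the chain rule for KL. Hence $\mathrm{KL}/K\le D\le K\cdot\mathrm{KL}$. The two bounds are attained by the $\frac14$-regular pairs on two outcomes with $(r_0,q_0)=(\frac18,\frac14)$ and $(\frac78,\frac34)$. So the distortion is $K^2$.

We check the condition of Lemma 1 with $\kappa=36K$. Suppose that $D(r,q)\le D(r,p)$, and recall that $h^2\le2$.

- Let $r_0\ge\frac12$. If $q_0\ge\frac13$, then $D(r,q)\ge\mathrm{KL}(r,q)$. Otherwise $D(r,q)\ge\int_{1/3}^{1/2}4(\frac12-s)\,ds=\frac1{18}$. In both cases $h^2(r,q)\le36D(r,q)\le36K\cdot\mathrm{KL}(r,p)$.
- Let $r_0<\frac12$. If $p_0\le\frac23$, then $h^2(r,q)/K\le D(r,q)\le D(r,p)\le\mathrm{KL}(r,p)$. Otherwise Pinsker's inequality gives $\mathrm{KL}(r,p)\ge\frac1{18}\ge h^2(r,q)/36$.

So the loss is $216K$-efficient.

### A.2 The exponent $K/\ln N$

Write $U_p=\mathrm{KL}(p,u)$ and $\Gamma=2+\ln N$. Take the loss with potential $U_p^{1+\alpha}$ on the simplex, namely
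$$\ell(q,x)=U_q^\alpha\Big(\alpha U_q+(1+\alpha)\ln\frac1{Nq_x}\Big).$$
Its excess loss is
$$D(r,q)=(1+\alpha)U_q^\alpha\,\mathrm{KL}(r,q)+\big[U_r^{1+\alpha}+\alpha U_q^{1+\alpha}-(1+\alpha)U_q^\alpha U_r\big].\tag{7}$$
The bracket is nonnegative, by convexity of $t^{1+\alpha}$.

*Distortion.* A regular pair on two outcomes has $U_q\ge\ln(N/2)\ge1$, so $D/\mathrm{KL}\ge1$ there. Next, obtain $p$ from $u$ by raising $\lfloor N/2\rfloor$ coordinates and lowering $\lfloor N/2\rfloor$ others by a common amount, so that $\|p-u\|_1=\epsilon$. The pair $(p,u)$ is $\epsilon$-regular, and $U_p\le\chi^2(p,u)\le2\epsilon^2\le\epsilon$. For this pair $D/\mathrm{KL}=U_p^\alpha\le\epsilon^\alpha$. Thus $\kappa_\epsilon(\ell)\ge\epsilon^{-\alpha}$.

*A gradient bound.* For $0\le y\le N$,
$$y\ln^2y\le\Gamma\,(y\ln y-y+1).$$
For $y\le1$, the function $2(y\ln y-y+1)-y\ln^2y$ has derivative $-\ln^2y$ and vanishes at $1$, so it is nonnegative. For $y=e^t\ge1$, we have $(2+t)(y\ln y-y+1)-y\ln^2y=(t-2)e^t+t+2\ge0$.

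Setting $y=Np_x$ and summing gives $\sum_xp_x\ln^2(Np_x)\le\Gamma U_p$. So along any face of the simplex, the directional derivative of $U$ satisfies $(\partial_vU)^2\le\Gamma\,U_p\sum_xv_x^2/p_x$. This has two consequences.

First, the Hessian of $U^{1+\alpha}$ is at most $2(1+\alpha\Gamma)U^\alpha$ times the Fisher form. Second, the great circle from $\sqrt r$ to $\sqrt p$ gives a path of Fisher length at most $\pi h(r,p)$, so
$$\big|\sqrt{U_p}-\sqrt{U_r}\big|\le\tfrac\pi2\sqrt{\Gamma\cdot\mathrm{KL}(r,p)}.\tag{8}$$

*Efficiency.* Let $\kappa=64(1+\alpha\Gamma)$ and $h=h(r,q)$, and suppose that $\mathrm{KL}(r,p)<h^2/\kappa$. By Lemma 1, it suffices to show that $D(r,p)<D(r,q)$. Put $T=\max(U_r,U_q)$. The triangle inequality through $u$ gives $h^2\le4T$.

If $U_q^\alpha\ge T^\alpha/4$, the first term of (7) is at least $T^\alpha h^2/4$. Otherwise $T=U_r$, and the bracket is at least $T^{1+\alpha}/2$. In both cases
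$$D(r,q)\ge T^\alpha h^2/8.$$

By (8), $\sqrt{U_p}\le\sqrt T\,(1+\pi\sqrt{\Gamma/\kappa})\le2\sqrt{T/\alpha}$. Since $U$ is convex, $U^\alpha\le(4/\alpha)^\alpha T^\alpha\le4T^\alpha$ on the segment from $r$ to $p$. Integrating the Hessian bound along this segment gives
$$D(r,p)\le8(1+\alpha\Gamma)\,T^\alpha\,\mathrm{KL}(r,p)<T^\alpha h^2/8.$$
So the loss is $384(1+\alpha\Gamma)$-efficient. ∎

## B Proof of Theorem 4

**Sufficiency.** Rescaling a loss does not change $\mathrm{err}_m$. Given $\epsilon$, conditions (a) and (b) provide $\rho\in(0,\epsilon^2/8]$ such that $\mathrm{KL}(r,p)<\rho$ forces $D(r,p)$ below the infimum in (a) at $\epsilon/2$.

Let $\|p-q\|_1\ge\epsilon$ and $\mathrm{KL}(r,p)<\rho$. Pinsker's inequality gives $\|r-q\|_1\ge\epsilon/2$, and so $\ell(p;r)<\ell(q;r)$. By Fact 1(i), $\mathrm{err}_m(p,q)\le e^{-\rho m}$.

**Necessity.** Fix a loss in the family. All constants below depend only on the function $\rho$ and, where it appears, on $\epsilon$. First,
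$$\|p-q\|_1\ge\epsilon\ \text{ and }\ \mathrm{KL}(r,p)<\rho(\epsilon)\quad\Longrightarrow\quad\ell(p;r)\le\ell(q;r).\tag{9}$$
If this failed, we could approximate $r$ by empirical distributions with the same support. Fact 1(ii) would then give $\mathrm{err}_m(p,q)>e^{-\rho(\epsilon)m}$ for large $m$.

We use (9) in an unnormalized form. Let $P,Q$ have equal support, with $|P|\ge1$ and $\|\bar P-\bar Q\|_1\ge\epsilon$. Let $w$ be supported there, with $P+w\ge0$, $\sum_xw_x\ge0$ and $\sum_xw_x^2/P_x<\rho(\epsilon)$. Then
$$\chi^2(\overline{P+w},\bar P)=\frac{|P|\,I_P(w)}{|P+w|^2}<\rho(\epsilon),$$
so (9) gives
$$\langle w,\ell_P-\ell_Q\rangle\le D(P,Q).\tag{10}$$

Call $(p,v)$ an *$\epsilon$-step* if $p$ is a distribution, $v$ sums to zero, $-p/2\le v\le p/2$, and $\|v\|_1\ge\epsilon$. Define the *gap*
$$G(P,v)=F(P+v)+F(P-v)-2F(P)=D(P+v,P)+D(P-v,P).$$

**Lemma 5.** *Any two $\epsilon$-steps $(p,v)$ and $(p',v')$ satisfy $G(p,v)\le e^{10/\rho}\,G(p',v')$, where $\rho=\rho(\epsilon/6)$.*

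*Proof.* We move both base points to $p+p'$ and then turn $v$ into $v'$. The functions differentiated below are differences of convex functions, so they are locally Lipschitz in the interior of their intervals. They are continuous at the endpoints, and the derivative formulas hold almost everywhere.

*Moving the base point.* For $0<\sigma\le1$, let $Q=p+\sigma p'$ and $P=Q\pm v$. Applying (10) with $w=\sqrt\rho\,(Q-P)$ gives
$$D(P,Q)+D(Q,P)\le D(P,Q)/\sqrt\rho.$$
Since $P,Q\ge\sigma p'$, we may also apply (10) with $w=\frac12\sqrt{\rho\sigma}\,p'$, to both $(P,Q)$ and $(Q,P)$. Together these give
$$|\langle p',\ell_Q-\ell_P\rangle|\le\frac{2D(P,Q)}{\rho\sqrt\sigma}.$$
Now $\frac d{d\sigma}G(Q,v)=\sum_\pm\langle p',\ell_Q-\ell_{Q\pm v}\rangle$, so $|\frac d{d\sigma}\ln G(Q,v)|\le2/(\rho\sqrt\sigma)$. Hence $G(p,v)$ and $G(p+p',v)$ are within a factor $e^{4/\rho}$ of each other. The same holds for $G(p',v')$ and $G(p+p',v')$.

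*Turning the direction.* Let $a=v/\|v\|_1$ and $b=v'/\|v'\|_1$. The gap is even in its direction, so we may assume that $\|a+b\|_1\ge1$. For $s\ge t\ge0$, the triangle inequality gives
$$\|sa+tb\|_1\ge\max(s-t,\,t)\ge(s+t)/3,$$
and the case $t\ge s$ is symmetric. So $v_t=(1-t)v+tv'$ has $\ell_1$ norm at least $\epsilon/3$ for $0\le t\le1$.

Let $Q=p+p'$ and $P=Q\pm v_t$. Then $|v'_x-v_x|\le Q_x/2\le P_x$. Applying (10) with $w=\pm\frac12\sqrt\rho\,(v'-v)$ gives
$$\Big|\frac d{dt}D(P,Q)\Big|=|\langle v'-v,\ell_Q-\ell_P\rangle|\le\frac{2D(P,Q)}{\sqrt\rho}.$$
So $G(Q,v)$ and $G(Q,v')$ are within a factor $e^{2/\sqrt\rho}\le e^{2/\rho}$. Multiplying the three factors proves the lemma. ∎

Rescale the loss so that some $\frac12$-step has gap $1$. By Lemma 5, the gap of every $\epsilon$-step now lies between two positive constants that are common to the family.

*Proof of (a).* Let $\|p-q\|_1\ge\epsilon$ and $\varphi(s)=F(p+s(q-p))$. By convexity,
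$$D(p,q)\ge\int_0^1\big(\varphi'(1^-)-\varphi'(s)\big)\,ds\ge\int_{1/4}^{1/2}\big(\varphi'(s+\tfrac14)-\varphi'(s)\big)\,ds=G\Big(\frac{p+q}2,\frac{q-p}4\Big).$$
The right side is the gap of an $\epsilon/4$-step, so it is bounded below.

*Proof of (b).* Given $r$, choose $x$ with $r_x\le1/2$, and let $r^s=(1-s)r+s\delta^x$. Then $\|r^s-r^t\|_1\ge|s-t|$. For $0<s\le1/4$, define
$$y(s)=\langle\delta^x-r,\ \ell_{r^s}-\ell_{r^{1/2}}\rangle\ge0,\qquad H(s)=D(r^s,r^{1/2}),$$
so that $H'=-y$ almost everywhere.

Let $\rho=\rho(1/4)$ and $w=\frac12\sqrt{\rho s}\,(\delta^x-r)$. Then $r^s+w\ge0$, and
$$\sum_{x'}\frac{w_{x'}^2}{r^s_{x'}}\le\frac{\rho s}4\Big(\frac1s+\frac1{1-s}\Big)<\rho.$$
So (10) gives $y(s)\le2H(s)/\sqrt{\rho s}$. By Grönwall's inequality, $H(s)\le e^{2/\sqrt\rho}H(1/4)$. Moreover $H(1/4)\le G(r^{1/2},(\delta^x-r)/4)$, which is the gap of a $\frac14$-step. Hence $y(s)\le C_\rho/\sqrt s$ for a constant $C_\rho$ common to the family, and
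$$D(r,r^s)=\int_0^s\big(y(t)-y(s)\big)\,dt\le2C_\rho\sqrt s.$$

Finally, suppose that $\mathrm{KL}(r,p)<\min(\rho(s/2),\,s^2/8)$. Pinsker's inequality gives $\|p-r^s\|_1\ge s/2$. By (9),
$$D(r,p)\le D(r,r^s)\le2C_\rho\sqrt s.$$
Since $s$ can be arbitrarily small, (b) follows. ∎
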